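\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\abstractname}{Summary}

\begin{document}

\title{Hilbert's Regularity Theorem and the Weierstrass Condition for Two-Sided Fractional Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-endpoint problems whose Lagrangian $L(t,x,y,z)$ depends on both the left Caputo derivative $y$ and the right Caputo derivative $z$, of order $0<\alpha<1$, of a vector function $x$. The Weierstrass condition becomes a mean value inequality over analytic discs, and the Legendre matrix becomes
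$\Lambda=L_{yy}+L_{zz}+e^{-i\pi\alpha}L_{yz}+e^{i\pi\alpha}L_{zy}$.
Positivity of $\Lambda$ is much weaker than convexity and allows Lagrangians with several wells.

Our main theorem states that if $\Lambda>0$, then every strong local minimizer with bounded fractional derivatives is $C^\infty$ on the whole open interval. Under natural growth conditions boundedness is not needed. The theorem extends to the isoperimetric problem. In contrast with the classical case, it is false for weak minima: we construct a scalar problem with $\Lambda\ge c>0$ and a strict weak local minimizer whose pair of fractional derivatives is bounded and discontinuous.
\end{abstract}

\section{Introduction}

In the classical calculus of variations the conditions of Legendre and Weierstrass serve two purposes. They are necessary for a minimum, and in strengthened form they make the minimizer smooth. If $L$ is smooth and $L_{\dot x\dot x}$ is everywhere positive definite, then every Lipschitz extremal is $C^\infty$. This theorem goes back to Weierstrass and Hilbert, and is proved by solving the integrated Euler--Lagrange equation for $\dot x$ (see \cite{BGH}).

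Variational problems with fractional derivatives were introduced by Riewe \cite{Ri}. In the formulation of Agrawal \cite{Ag} the Lagrangian contains both a left and a right derivative. The papers \cite{AT,AFT} give Euler--Lagrange equations and multiplier rules for such two-sided problems, and \cite{AT} gives sufficient conditions under convexity. Existence theorems under convexity are proved in \cite{BOT,FS}. The paper \cite{FS} allows both derivatives and also has regularity results for linear one-sided equations. For the Riesz fractional gradient, \cite{KS} shows that lower semicontinuity is governed by quasiconvexity, which on an interval is again convexity.

For the left Caputo derivative alone, Bourdin and Ferreira \cite{BF} proved the Legendre condition under endpoint constraints. Yusubov, Yusubov and Mahmudov \cite{YYM} obtained the Weierstrass condition for strong and weak minima, the corner conditions and an isoperimetric multiplier rule. They name the regularity of solutions among the questions that remain to be studied.

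With both derivatives present, the classical methods stop working. The two derivatives are linked by a singular integral operator. A needle variation of one makes the other unbounded, and the Euler--Lagrange equation cannot be solved pointwise for either. Convexity also ceases to be the natural hypothesis. For instance, the indefinite Lagrangian $yz$ is coercive when $\alpha<1/2$, by an identity used by Ervin and Roop \cite{ER}. We know of no regularity theory for nonlinear, nonconvex two-sided problems.

In the present paper we give such a theory for the two-sided version of the functional in \cite{YYM}. The two derivatives combine into one complex vector $w$, which up to a smooth term is the boundary value of a holomorphic function. The matrix $\Lambda$ is, up to a factor, the Levi matrix of $L$ in $w$. We prove the following.
\begin{itemize}
\item The inequality $\Lambda\ge0$ is necessary along a minimizer (Corollary \ref{cor:leg}).
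\item If $\Lambda>0$ everywhere, strong local minimizers are smooth at every interior point, for any number of components (Theorems \ref{th:main} and \ref{th:iso}).
\item Under the same hypothesis a strict weak local minimizer can be singular, even for one component (Theorem \ref{th:sing}).
\end{itemize}
The last result shows that the second cannot be derived from the Euler--Lagrange equation alone. Our main tool is instead a variation that moves the time variable into the complex half-plane. It lowers the functional unless $w$ has finite Dirichlet integral in a suitable weighted sense.

The closest analogy is with strongly quasiconvex multiple integrals. There minimizers \cite{Ev} and strong local minimizers \cite{KT} are smooth off a closed null set, while extremals \cite{MS} and weak local minimizers \cite{KT} can be nowhere $C^1$. The exceptional set of a minimizer can be nonempty even in two dimensions \cite{GT}. In our problem it is empty.

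Several ideas are taken from complex analysis. The link between plurisubharmonicity and averages over discs is due to Poletsky \cite{Po}. Reading an Euler--Lagrange equation as a boundary condition for a holomorphic map is familiar from \cite{Le,HM}. The passage from finite energy to smoothness parallels the boundary regularity of discs attached to totally real manifolds, see \cite{CCS}. Our singular example is related in spirit to the nontrivial polynomial hulls of Lagrangian manifolds studied in \cite{DS}.

Section 2 introduces the complex variable $w$. Section 3 proves the fundamental lemma on complex variations. Section 4 contains the regularity theorem, and Section 5 its isoperimetric version. Section 6 gives the Weierstrass and Legendre conditions and the singular weak minimum.

\section{Notation and basic facts on two-sided fractional derivatives}

Let $\Omega=(t_0,t_1)$, $0<\alpha<1$, $\beta>0$ and $\varpi(t)=(t_1-t)^{\beta-1}$. We write $I^\alpha_{t_0+}$, $I^\alpha_{t_1-}$ for the Riemann--Liouville integrals \cite{SKM}. Points of the upper half-plane $\C_+$ are written $\zeta=t+is$. For standard facts on the Hardy spaces $H^p(\C_+)$ see \cite{Ga}. By $H^{\sigma,p}$ we denote the Bessel potential spaces on $\R$.

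\begin{definition}
Fix $x_0,x_1\in\R^n$ and let $1/\alpha<p\le\infty$. The class $\A^p$ consists of the functions $x\in C(\overline\Omega,\R^n)$ with $x(t_0)=x_0$, $x(t_1)=x_1$ and
\[
x=x_0+I^\alpha_{t_0+}y=x_1+I^\alpha_{t_1-}z\quad\text{a.e., for some } y,z\in L^1(\Omega)\cap L^p(\Omega,\varpi\,dt).
\]
Thus $y={}^cD^\alpha_{t_0+}x$ and $z={}^cD^\alpha_{t_1-}x$.
\end{definition}

The simplest two-sided problem is
\[
J(x)=\int_{t_0}^{t_1}(t_1-t)^{\beta-1}L\big(t,x,{}^cD^\alpha_{t_0+}x,{}^cD^\alpha_{t_1-}x\big)\,dt\to\min,\qquad x\in\A^p. \tag{P}
\]

\begin{definition}
A \emph{strong local minimizer} is a local minimizer of $J$ in $\A^p$ for the norm $\|x\|_C$. A \emph{weak local minimizer} is a local minimizer in $\A^\infty$ for the norm $\|x\|_C+\|y\|_\infty+\|z\|_\infty$.
\end{definition}

Put $\theta=\pi\alpha/2$. We identify $(y,z)\in\R^{2n}$ with $w\in\C^n$ by
\[
y=\Re(e^{i\theta}w),\qquad z=\Re(e^{-i\theta}w),\qquad w=\frac{e^{i\theta}y-e^{-i\theta}z}{i\sin\pi\alpha}.
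\]
Set $f(t,x,w)=\varpi(t)L(t,x,y,z)$ and $\mu(w)=(1+|w|^2)^{1/2}$. The chain rule gives
\begin{equation}\label{Lam}
(f_{\bar w_jw_k})=\tfrac14\varpi\Lambda,\qquad \Lambda=L_{yy}+L_{zz}+e^{-i\pi\alpha}L_{yz}+e^{i\pi\alpha}L_{zy}.
\end{equation}
The matrix $\Lambda$ is Hermitian. Our hypotheses are that $L\in C^\infty(\overline\Omega\times\R^{3n})$ and that one of the following holds.
\begin{itemize}
\item[$(H_\infty)$] $\Lambda$ is positive definite at every point.
\item[$(H_p)$] (for $1/\alpha<p<\infty$) For $x$ in any bounded set there are $c,C>0$ such that
\[
\Lambda\ge c\,\mu(w)^{p-2},\qquad |D^j_{(t,x)}D^k_{(y,z)}L|\le C\mu(w)^{p-k}\quad(j+k\le3).
\]
\end{itemize}

On $\R$ the left and right derivatives $D^\alpha_\pm$ have symbols $(\pm i\xi)^\alpha$. Hence
\[
W=\frac{e^{i\theta}D_+^\alpha-e^{-i\theta}D_-^\alpha}{i\sin\pi\alpha}\qquad\text{has symbol }2\xi_+^\alpha .
\]
Its transpose $\widetilde W$ has symbol $2(-\xi)_+^\alpha$, and $\widetilde Wh=\overline{Wh}$ for real $h$. By Marchaud's formula \cite{SKM},
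\begin{equation}\label{Mar}
Wh(t)=\int_\R K(t-\tau)\big(h(t)-h(\tau)\big)d\tau,\qquad K(\tau)=c_\pm|\tau|^{-1-\alpha}\quad(\pm\tau>0).
\end{equation}
So $\|Wh\|_\infty\le C\|h\|_{C^1}$, and $W$ acts on bounded functions by duality. The distribution $Wh$ is smooth on any open set where $h$ is smooth. For $\chi\in C_c^\infty(\R)$,
\begin{equation}\label{comm}
|W(\chi h)-\chi Wh|\le C_\chi\|h\|_\infty(1+|t|)^{-1-\alpha}.
\end{equation}
If $x\in\A^p$ is extended by $x_0$ to the left and by $x_1$ to the right, then $w=Wx$ in $\Omega$.

From now on we fix arbitrary intervals $\Omega_2\Subset\Omega_1\Subset\Omega_0\Subset\Omega$. We also fix $\chi\in C_c^\infty(\Omega)$ and $\rho\in C_c^\infty(\Omega_0)$ with values in $[0,1]$, such that $\chi=1$ near $\overline\Omega_0$ and $\rho=1$ on $\Omega_1$. For $x\in\A^p$ put
\[
X=\chi x,\qquad F=WX,\qquad g=w-F .
\]
Let $X(t,s)$ and $F(t+is)$ be the Poisson extensions, and let $F^*(t)=\sup_{s>0}|F(t+is)|$.

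\begin{proposition}\label{pr:loc}
The function $g$ is smooth near $\overline\Omega_0$, and $F\in H^1(\C_+)\cap H^p(\C_+)$. If $1\le r<\infty$ and $w\in L^r_{\rm loc}(\Omega)$, then $F\in H^r(\C_+)$ and
\begin{equation}\label{Fb}
|F(\zeta)|+s|F'(\zeta)|\le Cs^{-1/r}.
\end{equation}
If $p<\infty$ and $\nu=\alpha-1/p$, then $F^*\in L^p(\R)$, $X\in H^{\alpha,p}\subset C^\nu$, and
\begin{equation}\label{Xb}
|\nabla X(t,s)|\le\frac1{\Gamma(\alpha)}\int_s^\infty(\sigma-s)^{\alpha-1}|F'(t+i\sigma)|\,d\sigma .
\end{equation}
\end{proposition}

\begin{proof}
We have $g=W((1-\chi)x)$, which is smooth near $\overline\Omega_0$. The integrability of $F$ follows from \eqref{comm}, and the spectrum of $F$ lies in $[0,\infty)$. This gives the Hardy space statements. Since $|D|^\alpha X=\Re F$, we have $X\in H^{\alpha,p}$. Finally, $X=\Re Z$ with $Z=|D|^{-\alpha}F$ holomorphic. So $|\nabla X|=|Z'|$, and \eqref{Xb} follows from $\Gamma(\alpha)\xi^{-\alpha}=\int_0^\infty\sigma^{\alpha-1}e^{-\sigma\xi}d\sigma$.
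\end{proof}

\noindent\textbf{Convention for the bounded case.} If $x\in\A^\infty$ and $(H_\infty)$ holds, then in all estimates $p$ denotes a fixed finite number larger than $\max\{2,1/\alpha\}$. In this case $F$ is bounded. Together with Lemma \ref{le:var} below, this keeps all points at which we evaluate $L$ in a fixed ball. On that ball the inequalities $(H_p)$ hold by compactness. The two cases can therefore be treated together.

\medskip
Let $\mathcal P$ denote the Poisson integral and $G(\zeta,\zeta')=\frac1{2\pi}\log\big|\frac{\zeta'-\bar\zeta}{\zeta'-\zeta}\big|$ the Green function of $\C_+$. Put
\[
v=\mu(F)^{p/2-1}|F'|,\qquad E(\omega,\omega_0)=\mu^p(\omega)-\mu^p(\omega_0)-D\mu^p(\omega_0)(\omega-\omega_0).
\]
Thus $E$ is the Weierstrass function of $\mu^p$. Since $D^2\mu^p\ge c\mu^{p-2}$, Taylor's formula gives
\begin{equation}\label{Eb}
E(\omega,\omega_0)\ge c\,\big(\mu(\omega_0)+|\omega-\omega_0|\big)^{p-2}|\omega-\omega_0|^2 .
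\end{equation}

\begin{proposition}\label{pr:green}
Let $0<d\le1$, $Q_1=\Omega_1\times(0,d)$ and $Q_2=\Omega_2\times(0,d/2)$. For $\zeta\in Q_2$,
\begin{equation}\label{green}
\mathcal P\big[E(F,F(\zeta))\big](\zeta)\le C\iint_{Q_1}G(\zeta,\cdot)\,v^2+Cs .
\end{equation}
\end{proposition}

\begin{proof}
The linear term of $E$ has Poisson integral zero at $\zeta$. So the left side equals $\mathcal P[\mu^p(F)](\zeta)-\mu^p(F(\zeta))$. Since $F\in H^p$, the Riesz decomposition shows that this is $\iint_{\C_+}G(\zeta,\cdot)\Delta\mu^p(F)$. On $Q_1$ we use $0\le\Delta\mu^p(F)\le Cv^2$. For $\zeta'=t'+is'\notin Q_1$ we use
\[
G(\zeta,\zeta')\le\frac{ss'}{\pi|\zeta-\zeta'|^2}\le Cs\,G(i,\zeta'),\qquad \iint_{\C_+}G(i,\cdot)\Delta\mu^p(F)\le\mathcal P[\mu^p(F)](i).\qedhere
\]
\end{proof}

\section{Fundamental lemma on complex variations}

For $0<\eps\le1$ define the variation
\[
h_\eps(t)=X(t,\eps\rho(t))-X(t).
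\]
It is continuous and supported in $\operatorname{supp}\rho$, and it tends to zero uniformly as $\eps\to0$. We first show that it acts on $F$ essentially by the shift $t\mapsto t+i\eps\rho(t)$.

\begin{lemma}\label{le:var}
We have $Wh_\eps(t)=F(t+i\eps\rho(t))-F(t)+R_\eps(t)$, where
\[
\|R_\eps\|_{L^p(\Omega_0)}+\|R_\eps\|_{L^\infty(\Omega\setminus\Omega_0)}\le C\eps,\qquad\text{and}\qquad \|R_\eps\|_{L^\infty(\Omega)}\le C\ \text{ if }p>2 .
\]
In particular $x+h_\eps\in\A^p$, and $x+h_\eps\in\A^\infty$ if $x\in\A^\infty$.
\end{lemma}

\begin{proof}
Write $X=X^\flat+X^\sharp$, where $X^\flat=\psi(D)X$ with $\psi\in C_c^\infty$ equal to $1$ on $[-2,2]$. Split $h_\eps$ and $F$ accordingly. The Poisson extensions of $X^\flat$ and $F^\flat$ have bounded derivatives of all orders up to $s=0$. So $\|h_\eps^\flat\|_{C^1}\le C\eps$, and $X^\flat$ contributes $O(\eps)$ to $R_\eps$ uniformly.

Let $S^m$ be the class $S^m_{1,1/2}$ of symbols with $|\partial_t^j\partial_\xi^ka|\le C_{jk}(1+|\xi|)^{m-k+j/2}$. We use two standard facts \cite[Ch.~0]{Ta}, both uniform on bounded sets of symbols. First, $a\in S^m$ defines a bounded operator $H^{\sigma+m,p}\to H^{\sigma,p}$. Second, if $b(\xi)\in S^\alpha$, then the symbol of $b(D)a(t,D)$ equals $\sum_{j<N}b^{(j)}(-i\partial_t)^ja/j!$ modulo $S^{m+\alpha-N/2}$.

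Let $\kappa$ be smooth, zero near $0$, and equal to $1$ for $|\xi|\ge1$. Then $h_\eps^\sharp=a_\eps(t,D)X^\sharp$, where
\[
a_\eps=\kappa(\xi)\big(e^{-\eps\rho(t)|\xi|}-1\big).
\]
Since $\rho\ge0$, we have $|\rho'|^2\le C\rho$. Hence $\sigma|\rho'\xi|\le C(\sigma\rho|\xi|)^{1/2}|\xi|^{1/2}$ for $0\le\sigma\le1$, and the symbols $e_\sigma=\kappa e^{-\sigma\rho|\xi|}$ are bounded in $S^0$. Moreover
\[
a_\eps=-\rho|\xi|\int_0^\eps e_\sigma\,d\sigma,\qquad \partial_ta_\eps=-\eps\rho'|\xi|e_\eps .
\]
So $a_\eps$ is bounded in $S^0$, while $a_\eps/\eps$ and $\partial_ta_\eps/\eps$ are bounded in $S^1$.

In particular $h_\eps^\sharp$ is $O(\eps)$ in $H^{\alpha-1,p}$, and it is supported in $\operatorname{supp}\rho$. Therefore $Wh_\eps^\sharp=O(\eps)$ uniformly outside $\Omega_0$, by \eqref{Mar}. Also the Fourier transform of $h_\eps^\sharp$ is $O(\eps)$ on $[-1,1]$. Thus, with $b=2\kappa\xi_+^\alpha$, we have $(W-b(D))h_\eps^\sharp=O(\eps)$ uniformly.

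Write the symbol of $b(D)a_\eps(t,D)$ as $ba_\eps+r_\eps$. The first term, applied to $X^\sharp$, gives $F^\sharp(t+i\eps\rho)-F^\sharp(t)$. The expansion with $m=1$, $N=2$ shows that $r_\eps/\eps$ is bounded in $S^\alpha$. This gives the $L^p$ estimate. The expansion with $m=0$, $N=1$ shows that $r_\eps$ is bounded in $S^{\alpha-1/2}$. So $r_\eps(t,D)X^\sharp$ is bounded in $H^{1/2,p}$, which embeds in $L^\infty$ for $p>2$.

Admissibility follows because $h_\eps$ has compact support in $\Omega$, so that $h_\eps=I^\alpha_{t_0+}D_+^\alpha h_\eps=I^\alpha_{t_1-}D_-^\alpha h_\eps$ in $\Omega$.
\end{proof}

\begin{lemma}[Fundamental lemma]\label{le:fund}
Let $x\in\A^p$ and let $(H_p)$ hold. There are $d\in(0,1]$ and $c,C>0$ such that, for $0<\eps<d$,
\begin{equation}\label{fund}
J(x+h_\eps)-J(x)\le C\eps-c\,\mathcal D_\eps,\qquad \mathcal D_\eps=\int_{\Omega_0}\int_0^d\min\{s,\eps\rho(t)\}\,v^2\,ds\,dt .
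\end{equation}
The constants depend on $x$ only through upper bounds for $\|x\|_C$ and $\|w\|_{L^p(\varpi dt)}$ (for $\|w\|_\infty$ in the bounded case).
\end{lemma}

\begin{proof}
For $t\in\Omega_0$ put $\Phi(t,s)=f\big(t,X(t,s),g(t)+F(t+is)\big)$. Then $|\Phi|\le C(1+F^*)^p$, which is integrable on $\Omega_0$. By Lemma \ref{le:var} and H\"older's inequality, omitting $R_\eps$ changes $J(x+h_\eps)$ by $O(\eps)$. Thus
\begin{equation}\label{f1}
J(x+h_\eps)-J(x)=\int_{\Omega_0}\big[\Phi(t,\eps\rho)-\Phi(t,0)\big]dt+O(\eps).
\end{equation}
In estimating this integral we may assume that $X$ and $F$ are smooth up to $s=0$. Indeed, we can replace $s$ by $s+\delta$ in both. This preserves \eqref{Fb}, \eqref{Xb} and the majorant $F^*$. At the end we let $\delta\to0$, using dominated convergence for $\Phi$ and Fatou's lemma for $\mathcal D_\eps$.

Let $m=\min\{s,\eps\rho(t)\}$. Double integrals are over $\Omega_0\times(0,d)$. Integration by parts gives
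\begin{align*}
\iint m\Phi_{ss}&=\int\big[\Phi(t,0)-\Phi(t,\eps\rho)+\eps\rho\,\Phi_s(t,d)\big]dt,\\
\iint m\Phi_{tt}&=\eps\iint_{\{s>\eps\rho\}}\rho''\Phi-\eps^2\int\rho'^2\,\Phi(t,\eps\rho)\,dt .
\end{align*}
Consequently
\begin{equation}\label{f2}
\int_{\Omega_0}\big[\Phi(t,\eps\rho)-\Phi(t,0)\big]dt\le C_d\,\eps-\iint m\,\Delta\Phi .
\end{equation}

The function $\Phi$ is a smooth function of the harmonic map $(t,X,F)$. Since $F$ is holomorphic, the part of $\Delta\Phi$ that is quadratic in $F'$ equals $\varpi\,\overline{F'}\cdot\Lambda F'$. The other terms are at most $C\mu^{p-1}|F'|(1+|\nabla X|)+C\mu^p(1+|\nabla X|)^2$, where $\mu=\mu(F)$. Hence
\begin{equation}\label{f3}
\Delta\Phi\ge cv^2-C\mu^p\big(1+|\nabla X|^2\big),
\end{equation}
with $c,C$ independent of $d$.

It remains to absorb $\mu^p|\nabla X|^2$. Fix $t$ and regard $\mu$ and $v$ as functions of the height. We have $|\partial_s\mu^{p/2}|\le Cv$. So, for $s<\sigma<d$, estimate \eqref{Fb} with $r=p$ gives
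\begin{align*}
\mu(s)^{p/2}|F'(t+i\sigma)|&\le\mu(\sigma)v(\sigma)+C|F'(t+i\sigma)|\int_s^\sigma v\\
&\le C(\sigma-s)^{-1/p}v(\sigma)+C(\sigma-s)^{-1-1/p}\int_s^\sigma v .
\end{align*}
Insert this in \eqref{Xb} and change the order of integration in the second term. The part $\sigma>d$ of the integral in \eqref{Xb} is at most $C_d$. We obtain
\[
\mu(s)^{p/2}|\nabla X(t,s)|\le C\int_s^d(\sigma-s)^{\nu-1}v(\sigma)\,d\sigma+C_d\,\mu(s)^{p/2}.
\]
The weight $m$ is nondecreasing in $s$ and at most $\eps$. So Young's convolution inequality yields
\[
\int_0^dm\,\mu^p|\nabla X|^2ds\le Cd^{2\nu}\int_0^dm\,v^2ds+C_d\,\eps\,(1+F^*(t))^p .
\]
For small $d$, this and \eqref{f3} give $\iint m\Delta\Phi\ge\frac c2\mathcal D_\eps-C_d\eps$. Now \eqref{fund} follows from \eqref{f1} and \eqref{f2}.
\end{proof}

\section{The regularity theorem for the simplest two-sided problem}

\begin{theorem}\label{th:main}
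Let $0<\alpha<1$, $\beta>0$, $n\ge1$ and $1/\alpha<p\le\infty$, and let $L$ satisfy $(H_p)$. If $x\in\A^p$ is a strong local minimizer in problem {\rm(P)}, then $x$, ${}^cD^\alpha_{t_0+}x$ and ${}^cD^\alpha_{t_1-}x$ are of class $C^\infty$ on $(t_0,t_1)$.
\end{theorem}

\begin{proof}
Put $q=f_{\bar w}(t,x,w)$ in $\Omega$ and $q=0$ outside, so that $q\in L^1(\R)$. The first variation vanishes:
\begin{equation}\label{EL}
\int_\Omega\big(f_x\cdot h+\bar q\cdot Wh+q\cdot\widetilde Wh\big)dt=0,\qquad h\in C_c^\infty(\Omega,\R^n).
\end{equation}
The products here are bilinear, so \eqref{EL} also holds for complex $h$. Equivalently, $Wq+\widetilde W\bar q=-f_x$ in $\Omega$.

\medskip\noindent\textbf{Step 1. Finite energy.} By minimality and Lemma \ref{le:fund},
\begin{equation}\label{De}
\mathcal D_\eps\le C\eps\qquad\text{for small }\eps .
\end{equation}
Divide by $\eps$ and let $\eps\to0$. Monotone convergence gives $v\in L^2(Q_1)$. Hence $\mu(F)^{p/2}\in W^{1,2}(Q_1)$, and its trace on $\Omega_1$ lies in every $L^r$ with $r<\infty$. The intervals were arbitrary, so $w\in L^r_{\rm loc}(\Omega)$. Thus $F\in H^r(\C_+)$, $f_x\in L^r_{\rm loc}(\Omega)$ and \eqref{Fb} hold for every finite $r$.

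\medskip\noindent\textbf{Step 2. A quadratic inequality.} We show that, with $\gamma=\nu/4$,
\begin{equation}\label{quad}
s\,v(\zeta)\le C\iint_{Q_1}G(\zeta,\cdot)\,v^2+Cs^\gamma,\qquad \zeta=t+is\in Q_2 .
\end{equation}
Fix $\zeta$ and put $\mathcal Cu=\frac{s}{2\pi i}\int_\R u(\tau)(\tau-\zeta)^{-2}d\tau$. Then
\[
|\mathcal Cu|\le\mathcal P[|u|](\zeta),\qquad \mathcal C1=\mathcal C\bar F=0,\qquad \mathcal CF=sF'(\zeta).
\]
The function $k(\tau)=s\int_0^\infty\xi^{1-\alpha}e^{-i\xi(\tau-\zeta)}d\xi$ satisfies
\[
|k|=\Gamma(2-\alpha)\,s|\tau-\zeta|^{\alpha-2},\qquad Wk=0,\qquad \widetilde Wk=-2s(\tau-\zeta)^{-2},\qquad \|(1-\chi)k\|_{C^1}\le Cs .
\]
Test \eqref{EL} with $\chi k$ times a basis vector. With $r'$ the conjugate exponent, we get
\[
|\mathcal Cq|\le Cs+C\|\chi f_x\|_{L^r}\|k\|_{L^{r'}}\le Cs^{\alpha-1/r}.
\]

Now freeze the coefficients by setting $a(\omega)=f_{\bar w}(t,x(t),g(t)+\omega)$. For $\tau\in\Omega_1$,
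\[
|q(\tau)-a(F(\tau))|\le C|\tau-t|^\nu\mu(F(\tau))^{p-1}.
\]
By H\"older's inequality this range contributes $O(s^{\nu-1/r})$ to $\mathcal C(q-a(F))$. The range $\tau\notin\Omega_1$ contributes $O(s)$. Taking $r$ large, we find $|\mathcal C\,a(F)|\le Cs^{\nu/2}$.

Let $\omega_0=F(\zeta)$ and $\mu_0=\mu(\omega_0)$, and expand
\[
a(\omega)=a(\omega_0)+B(\omega-\omega_0)+B'\overline{(\omega-\omega_0)}+\mathcal R(\omega).
\]
By \eqref{Lam}, $B\ge c\mu_0^{p-2}$. Put $\delta=|\omega-\omega_0|$. If $\delta\le\mu_0/2$, then $|\mathcal R|\le C\mu_0^{p-3}\delta^2$. Otherwise $|\mathcal R|\le C\delta^{p-1}+C\mu_0^{p-2}\delta$. In both cases \eqref{Eb} gives $\mu_0|\mathcal R(\omega)|\le CE(\omega,\omega_0)$.

Apply $\mathcal C$ with $\omega=F(\tau)$. The constant and conjugate-linear terms vanish, and we obtain
\[
\mu_0^{p-1}s|F'(\zeta)|\le C\,\mathcal P\big[E(F,F(\zeta))\big](\zeta)+C\mu_0s^{\nu/2}.
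\]
Since $v(\zeta)\le\mu_0^{p-1}|F'(\zeta)|$ and $\mu_0\le Cs^{-\nu/4}$, Proposition \ref{pr:green} gives \eqref{quad}.

\medskip\noindent\textbf{Step 3. H\"older continuity.} Let $t_*\in\Omega_2$, and let $D\subset Q_2$ be a half-disc centred at $t_*$. Take a Lipschitz function $\eta:\C_+\to[0,1]$ which vanishes outside $D$ and equals $1$ near $t_*$. Put $u=\eta sv$. We have $|\zeta-\zeta'|G(\zeta,\zeta')\le s/\pi$ and $v\in L^2(Q_1)$. So we can multiply \eqref{quad} by $\eta$ and move $\eta$ under the integral at a cost $O(s)$:
\[
u(\zeta)\le C\iint_DG(\zeta,\zeta')\,v(\zeta')\frac{u(\zeta')}{s'}\,dt'ds'+C_\eta s^\gamma .
\]
The first constant does not depend on $D$. For $-1/2<\kappa<1$ the integral $\iint_{\C_+}G(\zeta,\zeta')^2s'^{\,2\kappa-2}dt'ds'$ converges, and by scaling it equals $C_\kappa s^{2\kappa}$.

For $\lambda>0$ let $N_\lambda=\sup u/(s^\gamma+\lambda s^{-1/4})$. This is finite by \eqref{Fb} with large $r$. The Cauchy--Schwarz inequality, with $\kappa=\gamma$ and $\kappa=-1/4$, gives
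\[
N_\lambda\le C\|v\|_{L^2(D)}N_\lambda+C_\eta .
\]
If $D$ is small enough, then $N_\lambda\le2C_\eta$ for every $\lambda$. Letting $\lambda\to0$, we get $s|F'|\le\mu(F)\,sv\le Cs^{\gamma/2}$ near $t_*$. By the Hardy--Littlewood lemma $F$ is H\"older continuous there. Thus $w\in C^{\gamma/2}_{\rm loc}(\Omega)$.

\medskip\noindent\textbf{Step 4. Higher regularity.} We use an elementary form of Bony's paralinearization \cite{Bo}. Consider kernels $\phi$ with $\hat\phi\in C_c^\infty(0,\infty)$, and put $\phi_s=s^{-1}\phi(\cdot/s)$. All estimates below are locally uniform in $\Omega_0$ as $s\to0$. A tempered distribution $u$ of class $C^\sigma_{\rm loc}$ in $\Omega_0$ satisfies $\phi_s*u=O(s^\sigma)$. Conversely, suppose this holds for all such $\phi$, and $u$ is real or has spectrum in $[0,\infty)$. Then $u\in C^{\sigma'}_{\rm loc}(\Omega_0)$ for all $\sigma'<\sigma$, by dyadic decomposition.

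Suppose $w\in C^\sigma_{\rm loc}(\Omega)$, where $\sigma>0$ is not an integer. Define $\psi$ by $\hat\psi=\hat\phi/(2\xi^\alpha)$. Then
\[
\phi_s*X=s^\alpha\psi_s*F=O(s^{\sigma+\alpha}).
\]
So $x$ and $f_x$ are of class $C^\sigma_{\rm loc}$, and by \eqref{EL}
\[
\phi_s*q=s^\alpha\psi_s*(Wq+\widetilde W\bar q)=O(s^{\sigma+\alpha}).
\]
Write $q=A(U)$ in $\Omega_0$, where $A=f_{\bar w}$ and $U=\chi\cdot(t,x,w)$. We claim that
\begin{equation}\label{para}
(\phi_s*q)(t)=DA(U(t))\,(\phi_s*U)(t)+O\big(s^{\sigma+\min\{\sigma,1\}}\big).
\end{equation}
For $\sigma<1$ this is Taylor's formula. For $\sigma>1$ let $j=\lfloor\sigma\rfloor$, write $\phi$ as the $j$th derivative of a kernel of the same kind, and integrate by parts. This produces a factor $s^j$. The difference $q^{(j)}(\tau)-DA(U(t))U^{(j)}(\tau)$ is the sum of a function bounded in $C^{\sigma-j+1}$ and of
\[
\big[DA(U(\tau))-DA(U(t))\big]\big[U^{(j)}(\tau)-U^{(j)}(t)\big]=O(|\tau-t|^{\sigma-j+1}).
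\]
This proves \eqref{para}.

Now $g$ is smooth, $\phi_s*\bar F=0$, and $f_{\bar ww}$ is invertible. So \eqref{para} gives $\phi_s*F=O(s^{\sigma+\min\{\sigma,\alpha\}})$. Hence $w\in C^{\sigma'}_{\rm loc}(\Omega)$ for all $\sigma'<\sigma+\min\{\sigma,\alpha\}$. By iteration, $w$ and $x$ are smooth.
\end{proof}

\begin{remark}\label{re:used}
Minimality entered only through \eqref{EL} and \eqref{De}. In the bounded case $Wh_\eps\to0$ in every $L^r$ with $r<\infty$. So it is then enough that $x$ be a local minimizer for the norm $\|x\|_C+\|y\|_{L^r}+\|z\|_{L^r}$ for one finite $r$. Theorem \ref{th:sing} shows that $r=\infty$ is not enough.
\end{remark}

The fundamental lemma also makes minimizing sequences compact.

\begin{corollary}\label{cor:ex}
Let $\beta\le1$ and $1/\alpha<p<\infty$. Assume $(H_p)$, and that $L\ge c\mu^p-C$ everywhere. Then {\rm(P)} has a solution in $\A^p$, and every solution is smooth in $\Omega$.
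\end{corollary}

\begin{proof}
A minimizing sequence $x_k$ is bounded in $C^\nu(\overline\Omega)$, and $w_k$ is bounded in $L^p(\varpi dt)\subset L^p$. Along a subsequence, $x_k\to x\in\A^p$ uniformly and $w_k\rightharpoonup w$. Lemma \ref{le:fund} gives $\limsup_k\mathcal D_\eps(x_k)\le C\eps$. Integrate \eqref{green} at $\zeta=t+i\eps$ over $t\in\Omega_2$, using $\int_\R G(t+i\eps,\zeta')dt=\min\{\eps,s'\}$. With \eqref{Eb} and the Cauchy--Schwarz inequality, this gives
\[
\limsup_k\frac1\eps\int_{\Omega_2}\int_{|\tau-t|<\eps}|F_k(\tau)-F_k(t+i\eps)|\,d\tau\,dt\le C\sqrt\eps .
\]
For fixed $\eps$ the functions $F_k(t+i\eps)$ converge boundedly. Hence $F_k$ is a Cauchy sequence in $L^1_{\rm loc}(\Omega_2)$. Also $g_k\to g$ uniformly on $\Omega_0$. So a subsequence of $w_k$ converges a.e. in $\Omega$, and $x$ is a minimizer by Fatou's lemma. Smoothness follows from Theorem \ref{th:main}.
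\end{proof}

\begin{example}
Let $n=1$, $\beta\le1$ and $0<\delta<1$. Let $k\ge2$ be an integer with $2k\alpha>1$, and let $U(t,x)$ be smooth and bounded below. The Lagrangian
\[
L=|w^k-1|^2+\delta|w|^2+U(t,x)
\]
is a polynomial in $(y,z)$. It is not convex, since it is larger at $w=0$ than at the $k$th roots of unity. However, $\Lambda=4k^2|w|^{2k-2}+4\delta$, so $(H_{2k})$ holds. For all boundary values a minimizer exists, and every strong local minimizer is smooth.
\end{example}

\section{The two-sided isoperimetric problem}

Let $J_0,J_1$ be functionals of the form (P) with smooth Lagrangians $L_0,L_1$. If $p<\infty$, assume that they satisfy the upper bounds in $(H_p)$. Consider
\[
J_0(x)\to\min,\qquad J_1(x)=l,\qquad x\in\A^p. \tag{P$_1$}
\]
Call $x$ \emph{normal} if $\delta J_1(x)h_*=1$ for some $h_*\in C_c^\infty(\Omega,\R^n)$. For a normal local minimizer put $\lambda=-\delta J_0(x)h_*$. The usual inverse function argument, as in \cite[Section 5]{YYM}, shows that $J=J_0+\lambda J_1$ satisfies \eqref{EL} at $x$.

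\begin{theorem}\label{th:iso}
Let $1/\alpha<p\le\infty$, and let $x\in\A^p$ be a normal strong local minimizer in {\rm(P$_1$)}. If $L=L_0+\lambda L_1$ satisfies $(H_p)$, then $x$ and its two Caputo derivatives are smooth in $\Omega$.
\end{theorem}

\begin{proof}
Write $\Delta J=J(x+h_\eps)-J(x)$, and define $\Delta J_1$ likewise. For small $\kappa>0$, both $L+\kappa L_1$ and $L-\kappa L_1$ satisfy the inequalities $(H_p)$ on the set where Lemma \ref{le:fund} uses them. Therefore
\[
\Delta J+\kappa|\Delta J_1|\le C\eps-c\,\mathcal D_\eps .
\]
By Lemma \ref{le:var}, $Wh_\eps\to0$ in $L^p(\varpi dt)$. So the functions $b\mapsto J_i(x+h_\eps+bh_*)$ converge in $C^1[-1,1]$ to $b\mapsto J_i(x+bh_*)$. For small $\eps$ there is thus a number $b_\eps$, with $|b_\eps|\le2|\Delta J_1|$, such that $x+h_\eps+b_\eps h_*$ satisfies the constraint. Since $\delta J(x)h_*=0$,
\[
0\le J(x+h_\eps+b_\eps h_*)-J(x)\le\Delta J+o(1)|\Delta J_1| .
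\]
The two inequalities give \eqref{De}, and Remark \ref{re:used} applies.
\end{proof}

\section{Weierstrass and Legendre conditions and a singular weak minimum}

We first identify the necessary conditions of which $(H_\infty)$ is the strengthened form.

\begin{theorem}[The Weierstrass condition]\label{th:W}
Let $L$ be continuous, and let $x\in\A^\infty$ be a strong local minimizer in {\rm(P)}. Then, for a.e.\ $t$ and every polynomial map $\varphi:\C\to\C^n$ with $\varphi(0)=0$,
\begin{equation}\label{We}
\frac1{2\pi}\int_0^{2\pi}f\big(t,x(t),w(t)+\varphi(e^{i\vartheta})\big)\,d\vartheta\ge f(t,x(t),w(t)).
\end{equation}
For a weak local minimizer there is $\delta>0$ such that the same holds whenever $|\varphi|<\delta$ on the unit circle.
\end{theorem}

\begin{proof}
Let $\varphi(\zeta)=\sum_{k\ge1}a_k\zeta^k$, and let $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$. Put
\[
h_N=\eta\,\Re\sum_ka_k(kN)^{-\alpha}e^{ikNt}.
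\]
Then $h_N=O(N^{-\alpha})$, and $Wh_N=\eta\varphi(e^{iNt})+O(N^{-\alpha})$ by \eqref{comm}. So $J(x+h_N)\ge J(x)$ for large $N$. Averaging over the fast variable as $N\to\infty$, we get
\[
\int_\Omega\frac1{2\pi}\int_0^{2\pi}\big[f(t,x,w+\eta\varphi(e^{i\vartheta}))-f(t,x,w)\big]d\vartheta\,dt\ge0 .
\]
Let $\eta$ tend to the indicator of an arbitrary subinterval. This gives \eqref{We} a.e.\ for each $\varphi$. A countable dense family of polynomials gives a common null set.
\end{proof}

\begin{corollary}[The Legendre condition]\label{cor:leg}
If $L\in C^2$, then $\Lambda\ge0$ a.e.\ along every weak local minimizer.
\end{corollary}

\begin{proof}
Take $\varphi(\zeta)=\eps\zeta a$ with $a\in\C^n$. The two sides of \eqref{We} differ by $\frac14\eps^2\varpi\,\bar a\cdot\Lambda a+o(\eps^2)$.
\end{proof}

\begin{remark}
The function $\Re(e^{i\theta}\varphi(e^{i\vartheta}))$ can be any real trigonometric polynomial with mean zero. Take the Fej\'er means of a step function with two values. If $L$ does not depend on $z$, then \eqref{We} becomes in the limit the chord inequality (19) of \cite{YYM}.
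\end{remark}

We now show that Theorem \ref{th:main} fails for weak minima. The construction uses the strictly subharmonic function
\[
V(w)=\log(r^2+|w-1|^2)+\log(r^2+|w+1|^2)+2r^2|w|^2,\qquad w\in\C,
\]
and two known facts on the obstacle problem.
\begin{itemize}
\item[(O1)] The largest subharmonic minorant of a smooth obstacle is harmonic off the contact set. It is locally $C^{1,1}$, with interior bounds in terms of its sup norm and the obstacle \cite{PSU}.
\item[(O2)] Let $\phi\ge0$ be a $C^{1,1}$ solution of $\Delta\phi=k\,\mathbf 1_{\{\phi>0\}}$ in a plane domain, with $k>0$ real analytic. Suppose $\{\phi=0\}$ has positive density at a point of $\partial\{\phi>0\}$. Then near this point $\{\phi>0\}$ is one side of a real analytic arc \cite{Ca,KN}.
\end{itemize}

\begin{lemma}\label{le:disc}
For small $r>0$ there are bounded holomorphic functions $F,H$ on $\C_+$ and a compact set $\mathcal K\subset\C\setminus\{0\}$ such that:
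\begin{itemize}
\item[(a)] the real Hessian of $V$ is positive definite on $\mathcal K$;
\item[(b)] $F(t)\in\mathcal K$ and $H(t)=V_w(F(t))$ for a.e.\ $t\in\R$;
\item[(c)] $F$ has infinitely many zeros and extends holomorphically to a neighbourhood of $\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1. An approximate solution.} Put $\varrho=|w\mp1|/r$ near $\pm1$, and $\varrho=1/(r|w|)$ near $\infty$. The set $\{\varrho<1\}$ consists of three disjoint discs on the sphere. Let $\mathcal K=\{1/3\le\varrho\le3/4\}$.

On the annuli $1/4\le\varrho\le1$ use the variable $(w\mp1)/r$, respectively $rw$. As $r\to0$, the function $V$ converges there in $C^2$, up to additive constants, to $\log(1+\varrho^2)$, respectively $2\varrho^{-2}-4\log\varrho$. The Hessian of the first limit has eigenvalues $2(1\pm\varrho^2)/(1+\varrho^2)^2$. That of the second has eigenvalues $4\pm4\varrho^2$. This proves (a).

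Let $\mathbb H$ be another copy of the upper half-plane. Let $T:\mathbb H\to\C\cup\{\infty\}$ be the quotient map of the Fuchsian triangle group of signature $(51,51,51)$, normalized to be branched, with order $51$, exactly over $1,-1,\infty$. The function
\[
u_0=\frac{102}5\log\left|\frac{T^2-1}{T'}\right|
\]
is harmonic off the branch points. Since $|T'|\Im\zeta$ is invariant under the group, so is $u_0-\frac{102}5\log\Im\zeta$.

We regard $\varrho$ also as a function on $\mathbb H$. There $\{\varrho<1\}$ is a union of discs $D_j$, whose hyperbolic diameters tend to zero uniformly as $r\to0$. The function $(T^2-1)/T'$ has simple zeros over $\pm1$ and poles of order $50$ over $\infty$. So on $D_j$, up to a constant depending on $j$,
\[
u_0=\tfrac25\log\varrho+o(1),\qquad\text{respectively}\qquad u_0=-20\log\varrho+o(1).
\]
The error is uniform in $j$, by the invariance above and because $\log\Im\zeta$ is Lipschitz in the hyperbolic metric.

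Each of the functions $\log(1+\varrho^2)-\frac25\log\varrho$ and $2\varrho^{-2}+16\log\varrho$ has a unique minimum, at $\varrho=1/2$. Let $\Xi(\varrho)$ denote the relevant one minus its minimum value. We can then choose constants $c_j$ such that, on $A_j=D_j\cap\{\varrho>1/4\}$,
\[
\Psi:=V\circ T-u_0+c_j\quad\text{satisfies}\quad|\Psi-\Xi(\varrho)|\le\delta,
\]
where $\delta\to0$ as $r\to0$.

\medskip\noindent\textbf{Step 2. An obstacle problem.} Let $M=\mathbb H\setminus\{\varrho\le1/4\}$ and $M_0=\mathbb H\setminus\{\varrho<1/2\}$. The map $T$ is an unbranched covering of the bounded domain $T(M)$. Consider the family of subharmonic functions on $M$ which are bounded above and do not exceed $\Psi$ on any $A_j$. It contains the constant $-\delta$.

Every member is at most $\delta$ on $M_0$. To see this, take its supremum over each fibre of $T$ and then the upper semicontinuous regularization. The result is subharmonic on $T(M)$ and at most $\delta$ on the three circles $\varrho=1/2$, so the maximum principle applies.

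Hence the family has a largest member $u$, which is bounded. For small $r$ the contact set $\{u=\Psi\}$ lies in $\{\varrho\le3/4\}$, because $\Xi>2\delta$ on $[3/4,1]$. By (O1), $u$ is locally $C^{1,1}$ and harmonic off the contact set.

The contact set contains $M\cap\{\varrho\le1/3\}$. Indeed, $\Delta\Psi\ge1$ in the rescaled variables. So $\Psi_1=\Psi-\kappa(\varrho-1/3)_+^3$ is subharmonic on each $A_j$ for some $\kappa>0$ independent of $r$. For small $r$ we have $\Psi_1<-\delta$ where $\varrho=1/2$. Thus the function equal to $\max\{\Psi_1,-\delta\}$ on $M\setminus M_0$ and to $-\delta$ on $M_0$ belongs to the family. It equals $\Psi$ for $\varrho\le1/3$.

Let $S$ be the component of the non-contact set that contains the connected set $\mathbb H\setminus\{\varrho\le3/4\}$. On its boundary $\partial S$ in $\mathbb H$ we have $T\in\mathcal K$, $u=\Psi$ and $\nabla u=\nabla\Psi$. Therefore
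\[
H_0=\frac{\partial_\zeta(u_0+u)}{T'}
\]
is holomorphic in $S$, continuous up to $\partial S$, and equal to $V_w\circ T$ on $\partial S$. It is also bounded in $S$. For the term $u$ this follows from (O1) in the local coordinate $w=T$. For the term $u_0$ it follows from the invariance in Step 1, since $T(\overline S)$ is compact and avoids the branch values.

\medskip\noindent\textbf{Step 3. Uniformization.} Let $\Pi:\C_+\to S$ be a universal covering map. Put $F=T\circ\Pi$ and $H=H_0\circ\Pi$. Both are bounded, and $F$ has infinitely many zeros because $T^{-1}(0)\subset S$.

At a.e.\ $t$ the function $F$ has a vertical limit. Every component of the preimage under $T$ of a small disc has small hyperbolic diameter. So $\Pi(t+is)$ then converges to a point of $\mathbb H$. This point cannot lie in $S$, by the path lifting property of $\Pi$. Hence it lies in $\partial S$, which proves (b).

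Finally fix $j$. In $A_j$ let $\phi=\Psi-u$ on $S$ and $\phi=0$ elsewhere. This is a $C^{1,1}$ solution of $\Delta\phi=(\Delta\Psi)\mathbf 1_{\{\phi>0\}}$. Take a point of $\partial S$ nearest to the branch point in $D_j$. A disc in the complement of $S$ touches $\partial S$ there. By (O2), $S$ is locally one side of an analytic arc. A local branch of $\Pi^{-1}$ approaches $\R\cup\{\infty\}$ along this arc, so it extends across the arc by reflection. Thus $\Pi$ extends holomorphically across some boundary point. Composing $\Pi$ with an automorphism of $\C_+$, we move that point to $\infty$.
\end{proof}

\begin{theorem}\label{th:sing}
Let $0<\alpha<1$, $\beta=1$, $n=1$ and $x_0=x_1=0$. There are a smooth Lagrangian $L$ with $\Lambda\ge c>0$ and a strict weak local minimizer $x\in\A^\infty$ of {\rm(P)} such that the pair $({}^cD^\alpha_{t_0+}x,{}^cD^\alpha_{t_1-}x)$ does not agree a.e.\ with any continuous function on $(t_0,t_1)$.
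\end{theorem}

\begin{proof}
Take $F,H$ from Lemma \ref{le:disc}. After an affine change of variable, $F$ is holomorphic across $(\R\setminus\Omega_2)\cup\{\infty\}$. By (b), $H$ is smooth on $\R\setminus\overline\Omega_2$. The zeros of $F$ must accumulate at some $t_*\in\Omega_2$. If the boundary function of $F$ had a representative continuous at $t_*$, then $F(\zeta)$ would tend to a point of $\mathcal K$ as $\zeta\to t_*$. This is impossible, since $0\notin\mathcal K$.

Choose $R(\zeta)=a_0+a_1/(\zeta+i)$ so that $F-R=O(|\zeta|^{-2})$ at infinity. Then $Y=\Re|D|^{-\alpha}(F-R)$ is bounded and continuous, it is smooth off $\overline\Omega_2$, and $WY=F-R$. Put $x=\chi Y$. We have
\[
Wx=F+g,\qquad g=-R-W((1-\chi)Y)\in C^\infty(\R).
\]
So $x\in\A^\infty$, and its pair of derivatives is discontinuous at $t_*$. Define
\[
L=V(w-g(t))-2\Re\big[(1-\chi(t))H(t)\,w\big]+b(t)\,x,\qquad b=2\Re\widetilde W((1-\chi)H).
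\]
This Lagrangian is smooth, and $\Lambda=\Delta V\ge8r^2$.

For real $h\in C_c^\infty(\R)$ the product $H\,Wh$ lies in $H^1(\C_+)$, so its integral is zero. By the definition of $b$, this means
\[
\int_\R\big[2\Re(\chi H\,Wh)+bh\big]dt=0 .
\]
By mollification the same identity holds for every $h\in\A^\infty$, extended by zero. Hence, by (a) and (b),
\[
J(x+h)-J(x)=\int_\Omega\big[V(F+Wh)-V(F)-2\Re(V_w(F)\,Wh)\big]dt\ge c\int_\Omega|Wh|^2dt
\]
whenever $\|Wh\|_{L^\infty(\Omega)}$ is small. The right side is positive unless $h=0$.
\end{proof}

The function $x$ of Theorem \ref{th:sing} satisfies the Euler--Lagrange equation and the strengthened Legendre condition. It also satisfies \eqref{We} for all $\varphi$, because $V$ is subharmonic, and its second variation is positive definite. By Theorem \ref{th:main} it is nevertheless not a strong local minimizer.

\section{Conclusion}

For Lagrangians containing left and right Caputo derivatives of the same order, plurisubharmonicity in $w$ takes the place of convexity. The Weierstrass condition is the inequality \eqref{We}, and the Legendre condition is $\Lambda\ge0$. Under the strengthened condition, strong local minimizers of the simplest problem, and normal ones of the isoperimetric problem, have no interior singular points. Weak local minimizers can have them, which does not happen when $\alpha=1$.

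We have not studied the behaviour at $t_0$ and $t_1$, where even one-sided extremals contain terms such as $(t-t_0)^\alpha$. Real analyticity of minimizers and derivatives of two different orders are also not treated here.

\end{document}
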